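# Information Limits for Recovering a Subhypergraph in an Adversarial Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Shang found the information limit for recovering $n$ planted vertices of an $m$-uniform hypergraph on $N$ vertices, when edges inside the planted set have law $P$ and all other edges have law $Q$. We determine the price of weakening the second assumption. An adversary chooses every edge with fewer than $j$ planted vertices. The estimator either returns $O(N/n)$ candidates or is told one random planted vertex. Assume that $m\ge3$ is fixed and $dP/dQ$ is bounded. For $1\le j\le m-2$ and $\sqrt{N\log N}\ll n\le N/\log N$, the critical Kullback–Leibler divergence is asymptotically $(N/n)^j/\binom mj$ times their weak recovery threshold. In this range we also find the limiting optimal success probability at every signal strength. For $j=1$ and $1\ll n\le\sqrt{N/\log N}$, the sharp threshold is theirs with $m$ replaced by $m-1$. The lower bounds come from hypergraphs with many overlapping planted sets, each surrounded by edges that are indistinguishable from noise.

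## 1. Introduction

A weighted $m$-uniform hypergraph on $[N]=\{1,\dots,N\}$ is described by its adjacency tensor $A=(A_e)$. There is one real entry for each *edge*, that is, each $m$-subset $e\subset[N]$. In the planted model, $S^*$ is a uniformly random $n$-subset of $[N]$. Given $S^*$, the entries are independent, with law $P$ if $e\subset S^*$ and law $Q$ otherwise. Write
$$D=D(P\|Q),\qquad \ell=\log\frac Nn,\qquad R_m=\frac{\binom nm D}{n\ell}.$$
Yuan and Shang [14], extending the graph results of Hajek, Wu and Xu [8], studied this model under a regularity condition on $P,Q$. For $n=o(N)$, they showed that weak recovery is possible if $\liminf R_m>1$ and impossible if $\limsup R_m<1$.

This limit is sharp, so we ask instead how far its hypothesis can be weakened. The model prescribes the law of every entry, although only a fraction $O(n/N)$ of the edges touch $S^*$. Moreover, the voting step in [14] uses only edges with $m-1$ vertices in a preliminary estimate. Which entries really need to follow $Q$? For $0\le j\le m-1$, consider
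$$A_e\ \begin{cases}\sim P,& e\subset S^*,\\ \sim Q,& j\le|e\cap S^*|<m,\\ \text{is arbitrary},&|e\cap S^*|<j.\end{cases}\tag{1}$$
The entries in the first two lines are called *protected*, and they are independent given $S^*$. A possibly randomized adversary sees $S^*$ and the protected entries, and fills in the rest. The case $j=0$ is the model of [14].

For $j\ge1$ the adversary can build $\lfloor N/n\rfloor$ disjoint, indistinguishable copies of $S^*$. We therefore use two standard recovery criteria [4, 13]. In the first, the estimator returns a *list* of at most $\alpha N/n$ sets. In the second, it returns one set after receiving a *seed*, a uniform vertex of $S^*$ drawn after the adversary has acted.

The case $j=1$ is a version of the semi-random model of Feige and Kilian [5]. For cliques in graphs, Steinhardt [13] proved that recovery from a seed is impossible for $n\ll\sqrt N$ and possible for $n\gg\sqrt{N\log N}$. Efficient algorithms near this range appear in [3, 7]. For independent sets in hypergraphs of constant density, Khanna, Louis and Paul [11] gave an efficient algorithm with a list of size $N$ when $n\gtrsim N^{(m-1)/(m-1/2)}$. Low-degree thresholds for $j=0$ are studied in [6]. We know of no earlier sharp information limit for (1) with $m\ge3$ and $j\ge1$.

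Table 1 summarizes our results. It uses the quantity
$$\lambda=\lim_{N\to\infty}\binom mj\Big(\frac nN\Big)^jR_m\in[0,\infty]\tag{2}$$
and an explicit function $\pi$, given in (4), which decreases continuously from $1$ to $0$.

*Table 1. Limiting optimal probability of exact recovery, for fixed $m\ge3$ and bounded $dP/dQ$.*

| Range | Region | With a seed | With a list of $\alpha N/n$ sets |
|---|---|---|---|
| $\sqrt{N\log N}\ll n\le N/\log N$, $\ 1\le j\le m-2$ | $\lambda\le1$ | $0$ | $0$ |
| | $\lambda>1$ | $\pi(\lambda^{-1/j})$ | $\min\{1,\alpha\pi(\lambda^{-1/j})\}$ |
| $1\ll n\le\sqrt{N/\log N}$, $\ j=1$ | $\limsup R_{m-1}<1$ | $0$ | $0$ |
| | $\liminf R_{m-1}>1$ | $1$ | $1$ for $\alpha\ge1$ |
| $1\ll n\le\sqrt{N/\log N}$, $\ j\ge2$ | all | $0$ | $0$ |

In the rows with value $0$, not even a fixed positive fraction of $S^*$ can be recovered. Thus, in both ranges, the limit in [14] depends on the edges that never touch $S^*$.

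We do not determine the limit for other sizes $n$, or for $j=m-1$ in the first range. Our estimators are not computationally efficient.

## 2. Main Results

The integers $m,j$ are fixed. The parameters $n,P,Q$ are known and may depend on $N$. We assume that, for a constant $C_*$,
$$f=\frac{dP}{dQ}\ \text{ exists and }\ f\le C_*.\tag{3}$$
This covers the Bernoulli setting of [14, Corollary 2.2], as well as cliques planted in a background of constant density. Put $L_e=\log f(A_e)$ and $\chi^2=\mathbb E_Q(f-1)^2$. The letters $c,C$ denote positive constants independent of $N$.

Estimators may be randomized, and they return $n$-sets. A set $\widehat S$ is *$\beta$-correct* if $|\widehat S\cap S^*|\ge\beta n$. Exact recovery is the case $\beta=1$, and weak recovery implies $\beta$-correctness for every fixed $\beta<1$.

Let $\mathsf{Seed}_\beta$ be the supremum over seeded estimators of the infimum over adversaries of the probability of being $\beta$-correct. Define $\mathsf{List}_\beta(\alpha)$ in the same way for the probability that a list of at most $\alpha N/n$ sets has a $\beta$-correct member.

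For $\kappa\ge1$ and $k=\lfloor\kappa\rfloor$, let
$$J(\kappa)=\frac{k(2\kappa-k-1)}{\kappa^2}.$$
This function is continuous, satisfies $J(k)=1-1/k$, and has derivative $2k(k+1-\kappa)/\kappa^3>0$ on $(k,k+1)$. Hence it maps $[1,\infty)$ bijectively onto $[0,1)$. Define
$$\pi(y)=\frac1{J^{-1}(y)}=\frac{1+\sqrt{1-(k+1)y/k}}{k+1},\qquad k=\Big\lfloor\frac1{1-y}\Big\rfloor,\quad 0\le y<1.\tag{4}$$

**Theorem 2.1 (Large Subhypergraphs).** *Let $m\ge3$ and $1\le j\le m-2$. Suppose that (3) holds, that $n^2/(N\log N)\to\infty$ and $n\le N/\log N$, and that the limit (2) exists. Fix $\alpha>0$.*

*(i) If $1<\lambda\le\infty$, then for every $\beta\in(1/2,1]$,*
$$\mathsf{Seed}_\beta\to\pi(\lambda^{-1/j}),\qquad \mathsf{List}_\beta(\alpha)\to\min\{1,\alpha\pi(\lambda^{-1/j})\}.$$

*(ii) If $\lambda\le1$, then $\mathsf{Seed}_\beta\to0$ and $\mathsf{List}_\beta(\alpha)\to0$ for every $\beta\in(0,1]$.*

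The threshold thus moves from $R_m=1$ to $R_m=(N/n)^j/\binom mj$. Weak and exact recovery have the same limit, and the success probability rises continuously above the threshold. For example, take $j=1$. A seed leads to $S^*$ with limiting probability $1/k$ at $\lambda=k/(k-1)$, for each integer $k\ge2$. For $\lambda\ge2$ the probability is $(1+\sqrt{1-2/\lambda})/2$.

The estimator compares candidates in pairs. For $n$-sets $S,S'$, let
$$L(S,S')=\sum_{e\subset S:\ j\le|e\cap S'|<m}L_e.$$
Let $\mathcal F_s$ consist of the $n$-sets $S$ such that $L(S,S')>L(S',S)$ for every $n$-set $S'\ne S$ with $|S\cap S'|\ge s$. Whatever $A$ is, two members of $\mathcal F_s$ share fewer than $s$ vertices.

Two ideas below come from [13]: bounding a list through its pairwise intersections, and proving a converse by planting exchangeable sets in a slightly lowered background. To get the exact constant, our planted sets must asymptotically attain Johnson's packing bound [10] while keeping almost full entropy. The background must also cancel their effect as seen from every planted set at once.

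We analyze the construction by a conditional second moment, as in [2]. Its central part is bounded by a low-degree expansion of the kind used in [9]. A general link between such expansions and second moments restricted to small overlaps appears in [1].

**Proof of Theorem 2.1. (Sufficiency).** Let $\lambda>1$. Fix $y\in(\lambda^{-1/j},1)$ and put $s=\lceil yn^2/N\rceil$. Then
$$\frac{\binom sj\binom n{m-j}D}{n\ell}\to y^j\lambda>1,\qquad n^{m-1}D\ge c\ell\frac Nn\gg\log N.$$
By Lemma 3.2, $S^*\in\mathcal F_s$ with probability $1-o(1)$. By Lemma 3.3, we can assign to the members of $\mathcal F_s$ pairwise disjoint subsets of themselves, each of size $\lfloor\pi(y)n\rfloor$.

Given a seed, return the member whose assigned subset contains it, if there is one. This is $S^*$ with probability at least $\pi(y)-o(1)$. Also $|\mathcal F_s|\le N/\lfloor\pi(y)n\rfloor$. So a uniformly random sublist of the largest allowed size contains $S^*$ with probability at least $\min\{1,\alpha\pi(y)\}-o(1)$. Let $y\downarrow\lambda^{-1/j}$.

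**(Necessity).** If $\lambda=\infty$, apply Lemma 3.4 to $\lfloor N/n\rfloor$ disjoint $n$-sets, with law $P$ inside each set and $Q$ elsewhere.

Now let $\lambda<\infty$. Fix a non-integer $\kappa>1$ with $J(\kappa)^j\lambda<1$. Then fix $y\in(J(\kappa),1)$ and $\epsilon\in(0,1/4)$ with $y^j\lambda<1-3\epsilon$. Put
$$q=\lfloor N/n\rfloor,\qquad K=\lfloor\kappa q\rfloor,\qquad t=yn/q,\qquad r=m-j\ge2.$$
The assumptions and Lemma 3.1 give
$$q\to\infty,\qquad \ell=\log q+o(1),\qquad n/q\gg\log N,\qquad \chi^2\le C\ell q^jn^{1-m}.\tag{5}$$

*The planted sets.* Take disjoint *groups* $V_1,\dots,V_n$ of $q$ vertices each. Independently for each $g$, choose $h_g:[K]\to V_g$ uniformly among the maps under which every vertex has $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ preimages. Call the preimages of $v$ its *labels*, and let $d_v$ be their number. Set
$$h=(h_1,\dots,h_n),\qquad S_k=\{h_1(k),\dots,h_n(k)\}\quad(k\in[K]).$$
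For $a\ne b$, the size $|S_a\cap S_b|$ is binomial with $n$ trials and success probability
$$\frac{q\,\mathbb E[d_v(d_v-1)]}{K(K-1)}=\frac{J(\kappa)+o(1)}q.$$
Call $h$ *good* if all these sizes are at most $t$. By the Chernoff bound, $h$ is good with probability at least $1-K^2\exp(-cn/q)=1-o(1)$.

*The tensor.* An edge is *transversal* if it meets $m$ groups, and *planted* if it lies in some $S_k$. Given $h$, draw the entries independently with
$$A_e\sim Q+w_e(P-Q).$$
Here $w_e=0$ on non-transversal edges and $w_e=1$ on planted edges. On the other edges, $w_e$ is the weight of size $O(q^{1-m})$ given by Lemma 3.5. By (3), these are probability measures for large $N$.

*The view from one set.* We verify hypothesis (b) of Lemma 3.4. By symmetry it suffices to condition on $S_1=S$ for one fixed $S$, and this does not change the probability that $h$ is good. Let $\mathcal T$ be the set of transversal edges with $j\le|e\cap S|<m$. The protected entries outside $\mathcal T$ have exactly the law (1), independently of those in $\mathcal T$.

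Let $\mathbb E$ average over $h$, and let $\mathbb E_Q$ refer to $Q^{\otimes\mathcal T}$. The density of $(A_e)_{e\in\mathcal T}$ with respect to $Q^{\otimes\mathcal T}$ is
$$Z=\mathbb E\,\Lambda_h,\qquad \Lambda_h=\prod_{e\in\mathcal T}\big(1+w_e(f(A_e)-1)\big).$$
With the events $\mathcal E_h$ of Lemma 3.9, put $\widetilde Z=\mathbb E[\Lambda_h\mathbf 1_{\mathcal E_h}\mathbf 1\{h\text{ good}\}]$. Then $\widetilde Z\le Z$ and $\mathbb E_Q\widetilde Z=1-o(1)$.

Let $h'$ be an independent copy of $h$, given $S_1=S$. Section 3.2 divides the pairs $(h,h')$ into *far* and *near* pairs. Lemmas 3.7–3.9 yield
$$\mathbb E_Q\widetilde Z^2\le\mathbb E\big[\mathbb E_Q(\Lambda_h\Lambda_{h'});\ \text{far}\big]+\mathbb E\big[\mathbb E_Q(\Lambda_h\Lambda_{h'}\mathbf 1_{\mathcal E_h});\ \text{near, both good}\big]\le1+o(1).$$
Hence $\mathbb E_Q(\widetilde Z-1)^2\to0$, and so $\mathbb E_Q|Z-1|\to0$. This is hypothesis (b).

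Lemma 3.4 now gives
$$\limsup\mathsf{Seed}_\beta\le\frac{\lfloor1/\beta\rfloor}{\kappa},\qquad\limsup\mathsf{List}_\beta(\alpha)\le\frac{\alpha\lfloor1/\beta\rfloor}\kappa.$$
For (i), we have $\lfloor1/\beta\rfloor=1$, and we let $\kappa\uparrow J^{-1}(\lambda^{-1/j})$. For (ii), every non-integer $\kappa>1$ is allowed, and we let $\kappa\to\infty$. ∎

Next we treat subhypergraphs so small that two random $n$-sets are typically disjoint.

**Theorem 2.2 (Small Subhypergraphs).** *Let $m\ge3$. Suppose that (3) holds, $n\to\infty$ and $n\le\sqrt{N/\log N}$.*

*(i) If $j=1$ and $\liminf R_{m-1}>1$, then $\mathsf{Seed}_1\to1$ and $\mathsf{List}_1(1)\to1$.*

*(ii) If $j=1$ and $\limsup R_{m-1}<1$, or if $2\le j\le m-1$, then $\mathsf{Seed}_\beta\to0$ and $\mathsf{List}_\beta(\alpha)\to0$ for all fixed $\beta\in(0,1]$ and $\alpha>0$.*

Giving up the edges disjoint from $S^*$ therefore costs exactly one order of the hypergraph. For fixed Bernoulli laws, substitution in $R_{m-1}$ gives the following.

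**Corollary 2.3.** *Let $m\ge3$, $j=1$, $P=\mathrm{Bern}(p_1)$ and $Q=\mathrm{Bern}(p_0)$, with fixed $p_0\in(0,1)$ and $p_1\ne p_0$. Suppose that, for a constant $a>0$,*
$$n\sim a\Big(\frac{(m-1)!\,\log N}{D}\Big)^{1/(m-2)}.$$
*Then $\mathsf{Seed}_1\to1$ if $a>1$, and $\mathsf{Seed}_\beta\to0$ for every $\beta\in(0,1]$ if $a<1$.*

For a clique in a 3-uniform hypergraph of density $1/2$, the threshold is $2\log_2N$. In graphs, the same adversary raises the threshold to about $\sqrt N$, which led Steinhardt [13] to ask whether robustness implies tractability. For $m\ge3$ the robust threshold stays polylogarithmic, far below the conjectured computational threshold $\sqrt N$ [12].

**Proof of Theorem 2.2. (Sufficiency).** Here $\ell\ge\frac12\log N$ and $n^{m-1}D\ge cn\ell$, so Lemma 3.2 applies with $s=1$. The members of $\mathcal F_1$ are disjoint. There are thus at most $N/n$ of them, and a seed lies in at most one.

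**(Necessity).** Fix an integer $\kappa\ge1$ and put $K=\lfloor\kappa N/n\rfloor$. Call a $K\times n$ array of vertices *valid* if each row has distinct entries, two rows share at most one vertex, and each vertex lies in at most $2\kappa$ rows.

Consider an empty cell of a partially filled valid array. At most $N/2$ vertices already lie in $2\kappa$ rows. At most $2\kappa n^2=o(N)$ vertices lie in the row of the cell or in a row meeting it. Every other vertex can be placed in the cell. In particular, valid arrays exist.

Let $h$ be a uniform valid array, with row sets $S_1,\dots,S_K$. Draw the entries independently, from $P$ on *planted* edges (those inside some $S_k$) and from $Q$ elsewhere. It suffices to verify hypothesis (b) of Lemma 3.4 and let $\kappa\to\infty$. For $j\ge2$ it holds exactly, because no edge inside another row has two vertices in $S_k$.

Let $j=1$, and fix $\epsilon\in(0,1/4)$ with $\limsup R_{m-1}<1-2\epsilon$. Condition on $S_1=S$ and on the positions and values of all cells that hold a vertex of $S$. Each remaining cell, given all the others, is uniform on at least $N/3$ vertices. So for distinct remaining cells $c_i$ and any sets $U_i$,
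$$\mathbb P\big(h(c_i)\in U_i\text{ for all }i\big)\le\prod_i\frac{3|U_i|}N.\tag{6}$$
Let $\Lambda_h$ be the product of $f(A_e)$ over the planted edges that meet $S$ and are not inside $S$. Let $h'$ be a conditionally independent copy of $h$, with rows $S'_b$.

At most $2\kappa n$ rows $b\ge2$ meet $S$, each in one vertex $v_b$. For such a row, let $U_b$ be the union of the sets $S_a\setminus S$ with $v_a=v_b$, so that $|U_b|\le2\kappa n$. For $W\subset U_b$, let $E_b(W)$ be the set of edges planted by $h$ that consist of $v_b$ and $m-1$ vertices of $W$. The edges appearing in both $\Lambda_h$ and $\Lambda_{h'}$ form the disjoint union of the sets $E_b(S'_b\cap U_b)$.

If $|W|=\nu\le n$, then $|E_b(W)|\le\binom\nu{m-1}\le(\nu/n)^2\binom n{m-1}$. Thus, for a constant $C_1\ge1$,
$$D|E_b(W)|\le(1-2\epsilon)\ell\nu^2/n,\qquad\chi^2|E_b(W)|\le C_1\ell\nu^2/n.$$
Define
$$\delta=\frac\epsilon{C_1},\qquad\psi(x)=\begin{cases}C_1x^2,&0\le x<\delta,\\(1-\epsilon)x,&\delta\le x\le1.\end{cases}\tag{7}$$
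Let $\mathcal E_h$ be the event that $\sum_{e\in E_b(W)}L_e\le D|E_b(W)|+\epsilon\delta n\ell$ for all such $b$ and $W$. There are at most $2\kappa n2^{2\kappa n}$ choices, so Lemma 3.1 gives $\mathbb E_Q(\Lambda_h\mathbf 1_{\mathcal E_h})=1-o(1)$.

Put $\nu_b=|S'_b\cap U_b|$. For rows with $\nu_b\ge\delta n$, use $\mathcal E_h$ to bound the factors of $\Lambda_{h'}$ on the common edges. Every other common edge contributes a factor $1+\chi^2$. Rows with $\nu_b\le1$ have no common edges. Therefore
$$\mathbb E_Q(\Lambda_h\Lambda_{h'}\mathbf 1_{\mathcal E_h})\le\prod_{b:\ \nu_b\ge2}\exp\big(n\ell\psi(\nu_b/n)\big).$$
Write each factor as $1$ plus a nonnegative remainder, expand, and apply (6) to $h'$. The mean of the product is at most $(1+\gamma)^{2\kappa n}$, where
$$\gamma=\sum_{\nu=2}^n\binom n\nu\Big(\frac{6\kappa n}N\Big)^\nu\big(\mathrm e^{n\ell\psi(\nu/n)}-1\big).$$
Since $\mathrm e^x-1\le x\mathrm e^x$ and $\psi(x)\le Cx^2$,
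$$n\gamma\le C\ell\sum_{\nu=2}^n\nu^2\theta_\nu^\nu,\qquad\theta_\nu=\frac{6\mathrm e\kappa n^2}{N\nu}\,\mathrm e^{n\ell\psi(\nu/n)/\nu}.$$

For $\nu\ge\delta n$ we have $\theta_\nu\le C\mathrm e^{-\epsilon\ell}$. On $[1,\delta n)$ the function $\theta_\nu$ is convex. Its limit at $\delta n$ is at most $C\mathrm e^{-(1-\epsilon)\ell}$, and its value at $1$ is $Cn^2\mathrm e^{C_1\ell/n}/N$. The latter is $O(1/\log N)$ if $n\ge\ell$, and is $N^{-1+o(1)}$ otherwise, because $n\to\infty$.

Hence $\max_\nu\theta_\nu=O(1/\log N)$ and $n\gamma\to0$. The truncated likelihood ratio has mean $1-o(1)$ and second moment at most $1+o(1)$, uniformly in the conditioning. Hypothesis (b) follows as before. ∎

## 3. Proof of Additional Lemmas

### 3.1. Lemmas for sufficiency

**Lemma 3.1.** *Under (3), $\chi^2\le CD$. If $\Sigma$ is a sum of $M$ independent copies of $L=\log f$ under $P$, then for $x\ge MD$ and $0<\eta\le1$,*
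$$\mathbb P(|\Sigma-MD|\ge\eta x)\le2\exp(-c\eta^2x).$$

**Proof.** Let $\varphi(u)=u\log u-u+1$, so that $D=\mathbb E_Q\varphi(f)$. On $(0,C_*]$, both $(u-1)^2$ and $u(\log u)^2\mathrm e^{|\log u|/2}$ are at most $C\varphi(u)$, since the ratios have finite limits at $0$ and $1$. This proves the first claim. For $|z|\le1/2$ it also gives
$$\mathbb E_P\mathrm e^{zL}\le1+zD+\tfrac12z^2\,\mathbb E_P[L^2\mathrm e^{|L|/2}]\le\exp(zD+Cz^2D).$$
Take $C\ge1$ and apply the Chernoff bound with $z=\pm\eta/(2C)$. ∎

The next lemma adapts the union bound of [8, 14] to the protected entries.

**Lemma 3.2.** *Assume (3), $1\le j\le m-1$, $n\to\infty$ and $\ell\to\infty$. Let $s$ be an integer with $j\le s=o(n)$, and suppose that*
$$\liminf\frac{\binom sj\binom n{m-j}D}{n\ell}>1,\qquad\frac{n^{m-1}D}{\log N}\to\infty.$$
*Then $\mathbb P(S^*\in\mathcal F_s)\to1$, uniformly over adversaries.*

**Proof.** Let $|S'\cap S^*|=i$ with $s\le i<n$. Each of $L(S^*,S')$ and $L(S',S^*)$ involves
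$$M_i=\sum_{k=j}^{m-1}\binom ik\binom{n-i}{m-k}$$
entries, all protected. The first sum uses entries with law $P$, and depends on $S'$ only through $S'\cap S^*$. The second uses entries with law $Q$, so by Markov's inequality it is at least $x$ with probability at most $\mathrm e^{-x}$.

Compare both sums with $(1-\eta)M_iD$, for a small constant $\eta>0$. This gives
$$\mathbb P(S^*\notin\mathcal F_s)\le\sum_{i=s}^{n-1}\left[2\binom ni\mathrm e^{-c\eta^2M_iD}+\binom ni\binom{N-n}{n-i}\mathrm e^{-(1-\eta)M_iD}\right].$$
For $i\le\eta n$ we have $M_i\ge\binom sj\binom{n-i}{m-j}$. So $(1-\eta)M_iD\ge(1+\eta)n\ell$ if $\eta$ is small enough. These terms total at most
$$2^{n+1}\mathrm e^{-c\eta^2n\ell}+\binom Nn\mathrm e^{-(1+\eta)n\ell}=o(1).$$
For $i>\eta n$ we have $M_iD\ge\binom i{m-1}(n-i)D\gg(n-i)\log N$, uniformly in $i$. Each binomial coefficient in the sum is at most $N^{n-i}$, so these terms also total $o(1)$. ∎

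**Lemma 3.3.** *Let $0\le y<1$. Let $\mathcal F$ be a family of $n$-subsets of $[N]$ whose pairwise intersections have size at most $yn^2/N$. Then one can choose a subset of size $\lfloor\pi(y)n\rfloor$ in each member so that the chosen subsets are disjoint.*

**Proof.** We apply Johnson's counting argument [10] to every subfamily. Take $K$ members whose union has $N'$ vertices, and let $d_v$ count those containing $v$. Put $\kappa=Kn/N'$ and $k=\lfloor\kappa\rfloor$. Every integer $d$ satisfies $d(d-1)\ge k(2d-k-1)$. Summing over the union,
$$N'\kappa^2J(\kappa)\le\sum_vd_v(d_v-1)\le K^2\frac{yn^2}N\le N'\kappa^2y.$$
So $\kappa\le1/\pi(y)$, that is, $N'\ge K\pi(y)n$. Now apply Hall's marriage theorem to $\lfloor\pi(y)n\rfloor$ copies of each member. ∎

### 3.2. Lemmas for necessity

**Lemma 3.4.** *Let $S_1,\dots,S_K$ be random $n$-sets and let $A$ be a random tensor. Assume the following.*

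*(a) With probability $1-o(1)$, all pairwise intersections have size at most $t$, where $t=o(n)$.*

*(b) Uniformly in $k$, the conditional law of $(A_e)_{|e\cap S_k|\ge j}$ given $S_k$ has expected total variation distance $o(1)$ from the law in (1) with $S^*=S_k$.*

*Then, for fixed $\beta\in(0,1]$,*
$$\mathsf{Seed}_\beta\le\lfloor1/\beta\rfloor\frac N{Kn}+o(1),\qquad\mathsf{List}_\beta(\alpha)\le\lfloor1/\beta\rfloor\frac{\alpha N}{Kn}+o(1).$$

**Proof.** Relabel the vertices by a uniform permutation, choose $k$ uniformly and independently, and put $S^*=S_k$. Call the resulting law $\mathbb P_1$. In model (1), let the adversary draw the unprotected entries from their $\mathbb P_1$-conditional law given $S^*$ and the protected entries. By (b), the law of $(S^*,A)$ is then within $o(1)$ of its law under $\mathbb P_1$. So we may work under $\mathbb P_1$.

On the event in (a), an $n$-set that is $\beta$-correct for $i$ of the sets satisfies $i\beta n-\binom i2t\le n$. This fails for $i=\lfloor1/\beta\rfloor+1$ and large $N$. Hence each output is $\beta$-correct for at most $\lfloor1/\beta\rfloor$ indices.

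A list therefore succeeds for at most $\lfloor1/\beta\rfloor\alpha N/n$ of the $K$ equally likely indices. A seeded estimator succeeds for at most $\lfloor1/\beta\rfloor N$ of the $Kn$ equally likely pairs $(k,v)$ with $v\in S_k$. ∎

The remaining lemmas use the notation of the necessity proof of Theorem 2.1, with $N$ large.

**Lemma 3.5.** *For each transversal edge $e$ there is a function $w_e$ of the label sets of its vertices with the following properties.*

*(a) The rule defining $w_e$ is the same for all edges, and is invariant under permutations of the labels and of the vertices of $e$.*

*(b) We have $w_e=1$ if $e$ is planted, and $|w_e|\le Cq^{1-m}$ otherwise.*

*(c) If $1\le|e\cap S|<m$, then $\mathbb E[w_e\mid S_1=S,\ h_g]=0$ for every $g$.*

**Proof.** We first work without conditioning on $S_1$. The coordinates of $d=(d_v)_{v\in e}$ are independent, with mean $\bar\kappa=K/q$. Their variance $\sigma^2$ is bounded away from zero because $\kappa$ is not an integer. Given $d$, the label sets are independent uniform subsets of $[K]$ of these sizes.

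For $I\subset e$, let $Y_I$ count the labels $k$ with $S_k\cap e=I$. Let $\Omega_0$ be the event that the label sets are pairwise disjoint. For $2\le|I|<m$, let $\Omega_I$ be the event that $Y_I=1$ and no other label belongs to two vertices of $e$. These events and $\{Y_e\ge1\}$ are disjoint. Set
$$w_e=\mathbf 1\{Y_e\ge1\}+\sum_{2\le|I|<m}c_I(d)\mathbf 1_{\Omega_I}+c_0(d)\mathbf 1_{\Omega_0},\qquad c_I(d)=-\frac{\mathbb E[Y_I\mathbf 1\{Y_e\ge1\}\mid d]}{\mathbb P(\Omega_I\mid d)}.$$
The numerator is at most $\mathbb E[Y_IY_e\mid d]=O(K^{2-m-|I|})$, and the denominator is at least $cK^{1-|I|}$. Thus $c_I=O(q^{1-m})$. Since $Y_I$ vanishes on $\Omega_0$ and on $\Omega_{I'}$ for $I'\ne I$,
$$\mathbb E[w_eY_I\mid d]=0\qquad(2\le|I|<m).\tag{8}$$

Choose $c_0(d)$ so that
$$\mathbb E[w_e\mid d]=\tau(d):=q^{1-m}\Big(1+\sigma^{-2}\sum_{\{u,v\}\subset e}(d_u-\bar\kappa)(d_v-\bar\kappa)\Big),$$
where the sum is over unordered pairs of distinct vertices. We have $\mathbb P(\Omega_0\mid d)\to1$ and $\mathbb P(Y_e\ge1\mid d)=O(q^{1-m})$. Hence $c_0=O(q^{1-m})$, and (a) and (b) hold.

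The identity $d_v=\sum_{I\ni v}Y_I$ and (8) give
$$\mathbb E[w_eY_{\{v\}}\mid d]=d_v\tau(d)-\mathbb E[Y_e\mid d]=d_v\tau(d)-K^{1-m}\prod_{v'\in e}d_{v'}.$$
Condition only on $d_u$, for some $u\in e$. The product term has conditional mean $q^{1-m}d_u$, and so does $d_v\tau(d)$. Indeed, for $u=v$ all pair terms in $\tau$ have conditional mean zero. For $u\ne v$ only the pair $\{u,v\}$ survives, giving $q^{1-m}(\bar\kappa+d_u-\bar\kappa)$. Together with (8), this shows that
$$\mathbb E[w_eY_I\mid d_u]=0\qquad\text{for all }\emptyset\ne I\subsetneq e\text{ and }u\in e.$$
By symmetry of the labels, $\mathbb E[w_e\mid S_1\cap e=I,\ d_u]=0$.

Take $I=e\cap S$. By symmetry within each group, conditioning on $S_1=S$ or on $S_1\cap e=I$ gives the same law to the label sets of $e$. The groups remain independent. If $e$ meets $V_g$ in $u$, then $h_g$ affects $w_e$ only through the label set of $u$. By symmetry of the labels $2,\dots,K$, the conditional mean depends on this set only through $d_u$, so it is zero. If $e$ misses $V_g$, the conditional mean is $\mathbb E[w_e\mid S_1=S]=0$. ∎

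From now on, $h$ and $h'$ are conditioned on $S_1=S_1'=S$. We record two consequences of the construction.

First, for distinct labels $b_1,\dots,b_k\ge2$ and any $v_1,\dots,v_k\in V_g$,
$$\mathbb P\big(h_g(b_i)=v_i\text{ for all }i\big)\le\frac{\lceil\kappa\rceil^k}{(K-1)\cdots(K-k)}\le\Big(\frac{C_0}q\Big)^k,\tag{9}$$
where $C_0\ge1$ is a constant. Indeed, given the $d_v$, the labels $2,\dots,K$ fill $K-1$ slots in uniform order, with at most $\lceil\kappa\rceil$ slots per vertex. The denominator is at least $((K-1)/\mathrm e)^k$.

Second, at most $mq^{m-1}$ edges of $\mathcal T$ meet $m$ given groups, and at most $m\lceil\kappa\rceil$ of them are planted. So for every $h$,
$$\sum_{e\in\mathcal T\text{ meeting }m\text{ given groups}}|w_e|\le C,\qquad\sum_{e\in\mathcal T}|w_e|\le Cn^m.\tag{10}$$

Let $w'_e$ be the weights of $h'$. Put $z_e=\chi^2w_ew'_e$ and $k_0=\lfloor n\ell^2/q\rfloor$, and define
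$$G=\mathbb E_Q(\Lambda_h\Lambda_{h'})=\prod_{e\in\mathcal T}(1+z_e),\qquad G_0=\sum_{H\subset\mathcal T,\ |H|\le k_0}\ \prod_{e\in H}z_e.$$

**Lemma 3.6.** *We have $\mathbb EG_0\le1+o(1)$.*

**Proof.** With $w_H=\prod_{e\in H}w_e$,
$$\mathbb EG_0=\sum_{|H|\le k_0}(\chi^2)^{|H|}(\mathbb Ew_H)^2.$$
Call two edges adjacent if they meet a common group. Then $\mathbb Ew_H$ factors over the components of $H$. Thus $\mathbb EG_0\le\mathrm e^\Delta$, where $\Delta$ is the same sum over nonempty connected $H$.

Let $H$ be connected, with $k$ edges meeting $\nu$ groups. Order its edges so that each one after the first is adjacent to an earlier one. Then $\nu\le(m-1)k+1$. In the case of equality, the last edge shares at most one group with the others, and Lemma 3.5(c) gives $\mathbb Ew_H=0$. We may therefore assume that $k\ge2$ and $i:=(m-1)k-\nu\ge0$.

Reveal one group of the first edge, and then reveal the remaining groups edge by edge. Suppose that $e$ brings $a\le m-1$ new groups. For $e$ to be planted, its $a$ new vertices must all carry one label of an already revealed vertex of $e$. This label is not $1$, since $e\not\subset S$. By (9) and Lemma 3.5(b), the conditional mean of $|w_e|$ is at most $Cq^{-a}$. Hence
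$$|\mathbb Ew_H|\le C^kq^{1-\nu}.$$

Now fix the $m$ groups met by each of the $k$ edges. By (10), the sum of $|\mathbb Ew_H|$ over all choices of the edges is at most $C^k$. The corresponding sum of $(\mathbb Ew_H)^2$ is thus at most $C^kq^{1-\nu}$. The number of ordered choices of groups, divided by the $k!$ orderings of $H$, is at most
$$\frac1{k!}\binom n\nu\binom\nu m^k\le C^kn^\nu(mk)^i.$$
By (5), the pair $(k,i)$ contributes to $\Delta$ at most
$$(C\ell q^jn^{1-m})^k\,q^{1-\nu}n^\nu(mk)^i=q\,(C\ell q^{1-r})^k\Big(\frac{mkq}n\Big)^i.$$
Finally, $r\ge2$, $i\le mk$ and $kq/n\le\ell^2$. Therefore
$$\Delta\le q\sum_{k\ge2}\Big(\frac{C\ell^{2m+1}}q\Big)^k=O\Big(\frac{\ell^{4m+2}}q\Big)=o(1).\qquad∎$$

For $a\in[K]$ and $2\le b\le K$, put
$$x_{ab}=\frac{|S_a\cap S'_b|}n,\qquad x_b=\max_{a\in[K]}x_{ab},\qquad x_*=\frac{\mathrm e^4C_0}q,\qquad X=\sum_{b:\ x_b>x_*}x_b.$$
The pair $(h,h')$ is *near* if $X>\ell^4/q$, and *far* otherwise.

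**Lemma 3.7.** *Let $C_1\ge1$ be any constant, and define $\delta,\psi$ by (7). Then*
$$\mathbb P(\text{near})\le\mathbb E\Big[\exp\Big(n\ell\sum_b\psi(x_b)\Big);\ \text{near}\Big]\le\exp\Big(-\frac{n\ell^4}{2q}\Big).$$

**Proof.** Fix $h$, a set $\mathcal B\subset\{2,\dots,K\}$, and positive integers $\nu_b$ for $b\in\mathcal B$. If $nx_b=\nu_b$, there are a label $a$ and $\nu_b$ groups $g$ with $h'_g(b)=h_g(a)$. A union bound and (9) give
$$\mathbb P(nx_b=\nu_b\text{ for all }b\in\mathcal B\mid h)\le\prod_{b\in\mathcal B}K\Big(\frac{\mathrm eC_0n}{q\nu_b}\Big)^{\nu_b}.$$
Next, for $x_*\le x\le1$,
$$\log\frac{qx}{\mathrm eC_0}-\frac{\ell\psi(x)}x\ge2.$$
For $x\ge\delta$, the left side is at least $\epsilon\ell-O(1)$. On $[x_*,\delta)$ it is concave, with endpoint values $3-o(1)$ and $(1-\epsilon)\ell-O(1)$.

Summing over $\mathcal B=\{b:x_b>x_*\}$ and the values $\nu_b$, we obtain
$$\mathbb E\exp\Big(nX+n\ell\sum_{b:\ x_b>x_*}\psi(x_b)\Big)\le\Big(1+K\sum_{\nu>nx_*}\mathrm e^{-\nu}\Big)^K=1+o(1),$$
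because $n/q\gg\log N$. The other labels add at most $n\ell KC_1x_*^2=O(n\ell/q)$ to $n\ell\sum_b\psi(x_b)$. Since $nX>n\ell^4/q$ on near pairs, the lemma follows. ∎

For $a,b\ge2$, let $\mathcal T_{ab}$ be the set of edges of $\mathcal T$ inside $S_a\cap S'_b$, and let $t_{ab}=|S\cap S_a\cap S'_b|$. Each vertex has at most $\lceil\kappa\rceil$ labels, so
$$|\mathcal T_{ab}|\le\frac{t_{ab}^j(nx_{ab})^r}{j!\,r!},\qquad\sum_{a\ge2}t_{ab}^j\le\lceil\kappa\rceil(nx_{1b})^j.\tag{11}$$
An edge of $\mathcal T$ in no $\mathcal T_{ab}$ is not planted by both $h$ and $h'$. It therefore satisfies $|w_ew'_e|\le Cq^{1-m}(|w_e|+|w'_e|)$. By (5) and (10),
$$\sum_{e\in\mathcal T\setminus\bigcup\mathcal T_{ab}}|z_e|\le Cn\ell q^{1-r}\le Cn\ell/q.\tag{12}$$

**Lemma 3.8.** *We have $\mathbb E[G;\ \text{far}]\le1+o(1)$.*

**Proof.** Write $\|z\|_1=\sum_e|z_e|$. On far pairs, $\sum_bx_b^m\le Kx_*^m+X^m\le Cq^{1-m}$. So (5), (11) and (12) give
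$$\|z\|_1\le Cn\ell q^j\sum_bx_b^m+Cn\ell/q\le Cn\ell/q.$$
Consequently, on far pairs,
$$|G-G_0|\le\sum_{k>k_0}\frac{\|z\|_1^k}{k!}\le\sum_{k>k_0}(C/\ell)^k=o(1).$$
On every pair, (10) gives $\|z\|_1\le Cn\ell q^j$, and hence
$$|G_0|\le\sum_{k\le k_0}\frac{(Cn\ell q^j)^k}{k!}\le\Big(\frac{\mathrm eCn\ell q^j}{k_0}\Big)^{k_0}\le\exp(Cn\ell^3/q).$$
Thus $\mathbb E[G;\text{far}]\le\mathbb EG_0+\exp(Cn\ell^3/q)\,\mathbb P(\text{near})+o(1)$. Apply Lemmas 3.6 and 3.7. ∎

**Lemma 3.9.** *There are a constant $C_1\ge1$ and events $\mathcal E_h$ such that, with $\psi$ as in (7) and uniformly over good $h,h'$,*
$$\mathbb E_Q(\Lambda_h\mathbf 1_{\mathcal E_h})=1-o(1),\qquad\mathbb E_Q(\Lambda_h\Lambda_{h'}\mathbf 1_{\mathcal E_h})\le\exp\Big(n\ell\sum_b\psi(x_b)+\frac{Cn\ell}q\Big).$$

**Proof.** Since $h'$ is good, $nx_{1b}\le t$. By (5), (11) and $r\ge2$, there is a constant $C_1\ge1$ such that, for every $\delta\in(0,1)$ and every $b$,
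$$\chi^2\sum_{a\ge2:\ x_{ab}<\delta}|\mathcal T_{ab}|\le C_1n\ell\min\{x_b,\delta\}^2.\tag{13}$$
Take $\delta=\epsilon/C_1$. Call $(a,b)$ *heavy* if $a,b\ge2$ and $x_{ab}\ge\delta$.

For each $b$ we have $\sum_ax_{ab}\le\lceil\kappa\rceil$, so at most $\lceil\kappa\rceil/\delta$ pairs $(a,b)$ are heavy. The corresponding sets $S_a$ meet pairwise in at most $t=o(n)$ vertices. Hence their values $x_{ab}$ sum to at most $1+o(1)$. Also, $t_{ab}\le t$, and so (11) gives $D|\mathcal T_{ab}|\le(y^j\lambda+o(1))n\ell x_{ab}^2$. It follows that
$$D\sum_{a:\ (a,b)\text{ heavy}}|\mathcal T_{ab}|\le(1-3\epsilon)n\ell x_b.\tag{14}$$

Fix $h$. The *profile* $\omega$ of $h'$ is the list of heavy pairs together with their sets $S_a\cap S'_b$. It determines the union $E_\omega$ of the heavy $\mathcal T_{ab}$. Let $k(\omega)$ be the number of heavy pairs. At most $(K^22^n)^k$ profiles have $k(\omega)=k$, and each satisfies $D|E_\omega|\le kn\ell$.

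Put $\eta=\epsilon\delta^2/\lceil\kappa\rceil$ and define
$$\mathcal E_h=\Big\{\sum_{e\in E_\omega}L_e\le D|E_\omega|+\eta k(\omega)n\ell\ \text{ for every profile }\omega\Big\}.$$
Under the density $\Lambda_h$, the entries in $E_\omega$ are independent with law $P$. By Lemma 3.1, the event $\mathcal E_h$ fails with probability at most
$$2\sum_{k\ge1}\big(K^22^n\mathrm e^{-c\eta^2n\ell}\big)^k=o(1).$$

Let $\omega$ be the profile of $h'$. Bound the factors of $\Lambda_{h'}$ on $E_\omega$ using $\mathcal E_h$, then drop the indicator and integrate. This gives
$$\mathbb E_Q(\Lambda_h\Lambda_{h'}\mathbf 1_{\mathcal E_h})\le\exp\Big(D|E_\omega|+\eta k(\omega)n\ell+\sum_{e\in\mathcal T\setminus E_\omega}|z_e|\Big).$$
The edges in (12) contribute $O(n\ell/q)$ to the exponent. We split the rest according to $b$.

If $x_b<\delta$, the contribution is at most $C_1n\ell x_b^2$, by (13). If $x_b\ge\delta$, the three terms contribute at most $(1-3\epsilon)n\ell x_b$, $\epsilon\delta n\ell$ and $\epsilon\delta n\ell$. These bounds come from (14), the choice of $\eta$, and (13), respectively. In both cases the total is at most $n\ell\psi(x_b)$. ∎
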